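\documentclass[conference,a4paper]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath, amssymb, amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}

\newcommand{\N}{\mathcal{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{Displacement convexity of mutual information for log-concave signals in memoryless log-concave noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A log-concave signal in $\R^n$ is observed through a linear map, in additive noise with independent log-concave coordinates.
We prove that the mutual information $I$ is convex along every Wasserstein geodesic of such noise distributions, and that $e^{-I/n}$ is concave.
The same holds along every flow of such distributions whose quantile spacings are concave in time; the heat flow is one example.
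The proof rests on a Brunn--Minkowski inequality for conditional entropy.
Counterexamples show that neither log-concavity assumption, nor the independence of the noise coordinates, can be dropped.
As an application, for a cyclically stationary log-concave signal, i.i.d.\ log-concave noise is least informative among memoryless noises under convex cost constraints.
On the real line, we also prove that mutual information is convex along random walks with log-concave initial distribution and steps.
\end{abstract}

\section{Introduction}

There are two standard ways to interpolate between probability distributions.
One can mix them, or one can move mass from the first to the second along an optimal transport plan.
Entropy is concave under both.
The second property is McCann's displacement concavity~\cite{McC97}.
It implies the Brunn--Minkowski inequality and continues to yield new inequalities of that kind~\cite{AR23}.
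It also explains why entropy is concave along the heat flow, which is the gradient flow of negative entropy for the Wasserstein metric~\cite{JKO98}.

Mutual information is convex when channels are mixed.
Its behavior along flows is more delicate.
Wibisono and Jog~\cite{WJ18} proved that it is convex along the heat flow when the initial distribution is log-concave, exhibited mixtures for which it is not, and asked how far such results extend to other processes.
Later work treated the Ornstein--Uhlenbeck flow~\cite{WJOU18} and certain Fokker--Planck flows~\cite{ZFGW25}.
These proofs compute a second derivative from a diffusion equation.

A different advance followed the recent proof of the logarithmic Brunn--Minkowski conjecture~\cite{OAI26}.
The entropic B-theorem states that the entropy of a weighted sum of independent log-concave vectors is convex in the logarithms of the weights; see~\cite[Theorem~2.8]{Pan26} for integer R\'enyi orders $p\ge2$ and~\cite[Theorem~6.1]{Dar26} for all orders.
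This gives convexity of mutual information when log-concave noise is rescaled, so that its shape stays fixed.

In this paper we let the shape of the noise change, and we prove a counterpart of McCann's theorem.
The signal is an arbitrary log-concave vector in $\R^n$, and the noise has independent log-concave coordinates.
Our main result is that mutual information is displacement convex in the law of the noise.
More generally, it is convex whenever the distance between any two quantiles of any noise coordinate is a concave function of time.
For the heat flow these distances are proportional to $\sqrt t$, so the log-concave theorem of~\cite{WJ18} reduces to the concavity of the square root.
For pure rescalings our conclusion is weaker than the entropic B-theorem, and we do not claim that case as new.

The main tool is a Brunn--Minkowski inequality for conditional entropy.
Conditional entropy is a difference of two entropies, so McCann's theorem gives it no sign.
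We instead split the posterior of a sum into trial posteriors for the summands, and compare their normalizing constants by the Pr\'ekopa--Leindler inequality.
The argument needs no smoothness and does not use the logarithmic Brunn--Minkowski inequality.

We then give an application to worst-case noise.
We also return to the question of~\cite{WJ18} about other processes: on the line, a third-order inequality for the entropy of sums gives convexity along random walks and L\'evy processes whose marginals are log-concave.
Finally, we show by counterexamples that none of the three hypotheses of the main result can be dropped.
Proofs are in the Appendix.

\section{Background and problem setup}

\subsection{The channel}

Let $X\in\R^n$ be a signal, let $Z\in\R^m$ be a noise independent of $X$, and let $B$ be a fixed $m\times n$ matrix.
The observation is
$$Y=BX+Z.$$
We call a random vector {\em memoryless} if its coordinates are independent; they need not have the same law.
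We call it {\em log-concave} if it has a density $e^{-\Psi}$ with $\Psi$ convex, the value $+\infty$ being allowed.
We call it {\em regular} if it has a bounded density and a finite second moment.

Log-concave vectors are regular.
The log-density of a regular vector is integrable, so its entropy $H$ is finite.
If $X$ and $Z$ are regular, then so are $Y$ and $(X,Y)$.

For $X\in\R^n$, the {\em conditional entropy radius} is
$$R(X\,|\,Y)=\exp\Big(\frac1n H(X\,|\,Y)\Big).$$
It satisfies $R(cX\,|\,cY)=cR(X\,|\,Y)$ for $c>0$, and
\begin{align}\label{Eq:RI}
R(X\,|\,Y)=e^{H(X)/n}\,e^{-I(X;Y)/n}.
\end{align}

\subsection{Flows with concave spacings}

A memoryless vector is determined in law by the quantile functions $Q_i\colon(0,1)\to\R$ of its coordinates.
Let $(Z_t)$ be a family of memoryless vectors indexed by an interval, with quantile functions $Q_{i,t}$.
We say that this flow has {\em concave spacings} if
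$$t\mapsto Q_{i,t}(v)-Q_{i,t}(u)$$
is concave for every $i$ and all $0<u<v<1$.

\begin{example}
If $Z_t\sim\N(0,tI)$ for $t>0$, then the spacings are proportional to $\sqrt t$.
With $B=I$, the observation $X+Z_t$ follows the heat flow from $X$.
\end{example}

\begin{example}\label{Ex:Geo}
The quadratic Wasserstein geodesic between regular memoryless vectors $Z_0$ and $Z_1$ is memoryless, with $Q_{i,t}=(1-t)Q_{i,0}+tQ_{i,1}$.
Indeed, the quadratic cost splits over coordinates, and the quantile coupling is optimal on the line~\cite{Vil03}.
The spacings are affine in $t$.
\end{example}

\begin{example}\label{Ex:Comb}
If $Q_{i,t}=\sum_{j=1}^k a_{ij}(t)Q^j_i$ for fixed quantile functions $Q^j_i$ and positive concave functions $a_{ij}$, then the spacings are concave.
\end{example}

The next lemma shows that the last two constructions preserve log-concavity.
It is a standard consequence of a characterization in~\cite{Bob96}.

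\begin{lemma}\label{Lem:Quant}
A positive linear combination of quantile functions of log-concave laws on $\R$ is the quantile function of a log-concave law.
\end{lemma}

\subsection{Aligned sums}

Let $U=U^1+\dots+U^k$ be a sum of possibly dependent random vectors in $\R^d$.
We call the sum {\em aligned} if there are Borel functions $\Psi,\psi_1,\dots,\psi_k\colon\R^d\to(-\infty,+\infty]$ such that $e^{-\Psi}$ is a density of $U$ and
\begin{align}\label{Eq:Align}
\Psi(u_1+\dots+u_k)\le\psi_1(u_1)+\dots+\psi_k(u_k)
\end{align}
for all $u_1,\dots,u_k$, with equality almost surely at $(U^1,\dots,U^k)$.

In the language of optimal transport~\cite{Vil03}, the $\psi_j$ are Kantorovich potentials for the problem of maximizing $\E[\Psi(U^1+\dots+U^k)]$ over couplings.
Part~(b) below is the dual form of the classical fact that the quantile coupling maximizes convex functions of a sum.

\begin{lemma}\label{Lem:Align}
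The following hold.
\begin{enumerate}
\item[(a)] If $U$ is log-concave and $c_j>0$ sum to one, then $U=\sum_j c_jU$ is aligned.
\item[(b)] Let $U$ be real and log-concave, and let $D$ be the interior of its support.
If $T_j\colon D\to\R$ are nondecreasing and sum to the identity, then $U=\sum_jT_j(U)$ is aligned.
\item[(c)] If $\sum_jU^j$ and $\sum_jV^j$ are aligned and the families $(U^j)$ and $(V^j)$ are independent, then $\sum_j(U^j,V^j)$ is aligned.
Invertible linear maps preserve alignment.
\end{enumerate}
\end{lemma}

\section{Convexity of mutual information}

\subsection{A Brunn--Minkowski inequality for conditional entropy}

Our first result says that the conditional entropy radius is superadditive over aligned sums.

\begin{theorem}\label{Thm:BM}
Let $(X,Y)=\sum_{j=1}^k(X^j,Y^j)$ be an aligned sum in $\R^n\times\R^m$.
Assume that $(X,Y)$, $Y$, and all $(X^j,Y^j)$ and $Y^j$ are regular.
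Then
$$R(X\,|\,Y)\ge\sum_{j=1}^kR(X^j\,|\,Y^j).$$
\end{theorem}

The geometric model is the fact that a section of a Minkowski sum contains the sum of the corresponding sections.
Here the sections are random, and alignment allows us to average over them.

\subsection{Displacement convexity when signal and noise are log-concave}

For memoryless vectors $Z,Z^1,\dots,Z^k$ with quantile functions $Q_i,Q_i^1,\dots,Q_i^k$, we write
$$Z\succeq\sum_j\lambda_jZ^j$$
if $Q_i-\sum_j\lambda_jQ_i^j$ is nondecreasing for every $i$.
Theorem~\ref{Thm:BM} and Lemma~\ref{Lem:Align} give the following comparison.
Note that the noises $Z^j$ need not be log-concave.

\begin{lemma}\label{Lem:Comp}
Let $\lambda_j>0$ sum to one.
Let $Z\succeq\sum_j\lambda_jZ^j$, with $Z$ log-concave and each $Z^j$ regular.
Let $X$ be log-concave.
Assume either that every $X^j$ has the law of $X$, or that $X$ and the $X^j$ are memoryless and regular with $X\succeq\sum_j\lambda_jX^j$.
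Then, with each signal independent of its noise,
$$R(X\,|\,BX+Z)\ge\sum_j\lambda_j\,R(X^j\,|\,BX^j+Z^j).$$
\end{lemma}

For $k=1$ and a fixed signal, the lemma says that a more dispersed log-concave noise transmits less information.
The two channels need not be degraded versions of one another.
This special case is in the spirit of Lehmann's comparison of location experiments~\cite{Leh88}.
The case $k=2$ gives our main result.

\begin{theorem}\label{Thm:Main}
Let $X\in\R^n$ be log-concave and let $B$ be any $m\times n$ matrix.
Let $(Z_t)$ be a flow of memoryless log-concave noises with concave spacings.
Then
$$t\mapsto\exp\Big(-\frac1n I(X;BX+Z_t)\Big)$$
is concave, and hence $t\mapsto I(X;BX+Z_t)$ is convex.
In particular, this holds along the Wasserstein geodesic between any two memoryless log-concave noises.
\end{theorem}

The coordinates of $X$ may be dependent, so the mutual information does not split into scalar terms.
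The factor $1/n$ cannot be increased: for standard Gaussian $X$ and $Z$, the function $e^{-\kappa I(X;X+tZ)}$ equals $(t^2/(1+t^2))^{\kappa n/2}$, which is not concave near $0$ if $\kappa>1/n$.

When the signal is also memoryless, it may move along with the noise.

\begin{corollary}\label{Cor:Prior}
If $(X_t)$ and $(Z_t)$ are flows of memoryless log-concave vectors with concave spacings, then $t\mapsto R(X_t\,|\,BX_t+Z_t)$ is concave.
\end{corollary}

Thus in a linear model with any fixed design, the posterior entropy is jointly displacement concave on pairs of memoryless log-concave priors and noises.

\subsection{Worst-case noise when the signal is log-concave}

Convexity in the noise has an operational meaning: a jammer gains nothing by spending its budget unevenly.
Under a covariance constraint, the worst noise for a Gaussian signal is Gaussian~\cite{DC01}.
For a binary signal, the worst noise of given power is discrete~\cite{SV92}.
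We combine Lemma~\ref{Lem:Comp} with the log-concave projection of~\cite{DSS11} to treat log-concave signals, with no shape assumption on the competing noise.

\begin{theorem}\label{Thm:Worst}
Let $X\in\R^n$ be log-concave, with law invariant under cyclic shifts of the coordinates.
Let $Z$ be any memoryless noise with integrable, nonconstant coordinates.
Then there is a noise $\bar Z$ with i.i.d.\ log-concave coordinates such that
$$I(X;X+\bar Z)\le I(X;X+Z)$$
and $\sum_i\E[c(\bar Z_i)]\le\sum_i\E[c(Z_i)]$ for every convex $c\colon\R\to\R$.
\end{theorem}

The usual convexity under mixtures does not give this, because a mixture of memoryless noises need not be memoryless.

\subsection{Convexity along random walks on the line}

We now turn to processes with independent increments, which we treat by a separate argument based on total positivity~\cite{Kar68}.
The entropy of a sum of independent variables is increasing and submodular in the set of summands~\cite{KV83,Mad08}.
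Under log-concavity, the next difference also has a sign.

\begin{theorem}\label{Thm:Third}
Let $S,A_1,A_2,A_3$ be independent real random variables with finite variances.
Assume that $S$ is regular and that $S+A_i$ is log-concave for $i=1,2,3$.
Write $H_E=H(S+\sum_{i\in E}A_i)$.
Then
$$H_{123}+H_1+H_2+H_3\ge H_{12}+H_{13}+H_{23}+H_\emptyset.$$
\end{theorem}

For Gaussian $A_i$, this is an integrated form of the known sign of the third derivative of entropy along the heat flow~\cite{CG15,Tos15}.
Taking one $A_i$ to be the signal gives the following.

\begin{corollary}\label{Cor:Walk}
Let $X_t=X_0+L_t$, where $L$ is a real random walk or L\'evy process independent of $X_0$.
If $L_t$ and $X_t$ are log-concave for all $t\ge t_0$, then $t\mapsto I(X_0;X_t)$ is convex for $t\ge t_0$.
\end{corollary}

If $X_0$ is log-concave, the corollary applies with $t_0=1$ to every random walk with log-concave steps, and to the standard gamma process.

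\section{Nonconvexity of mutual information}

We now remove each hypothesis of Theorem~\ref{Thm:Main} in turn.
In each case convexity fails along a Wasserstein geodesic.

\subsection{Signal that is not log-concave}

Let $X$ be uniform on $\{0,1\}$, and let $Z_t$ be uniform on $[0,t]$ for $\frac12\le t\le2$.
The observation either determines $X$ or leaves it uniform, so
$$I(X;X+Z_t)=\min\{1,1/t\}\log2.$$
This function has a concave corner at $t=1$.

\subsection{Noise that is not log-concave}

Let $X$ and $U$ be uniform on $[0,1]$, and let $\xi$ be uniform on $\{0,1\}$, all independent.
Then $Z_t=U+t\xi$ is a geodesic for $1\le t\le3$, and
$$I(X;X+Z_t)=H(X+U)-H(\xi\,|\,X+U+t\xi).$$
This is constant on $[2,3]$ and strictly smaller on $[1,2)$, so it is not convex.

If we allow all flows with concave spacings, then among smooth laws log-concavity is exactly the right condition.

\begin{theorem}\label{Thm:Conv}
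Let $Z$ be a real random variable with a positive $C^2$ density, finite variance, and finite Fisher information.
Suppose that $Z$ is not log-concave.
Then there are a Gaussian signal $X$ and a flow $(Z_t)_{|t|\le1}$ with concave spacings such that $Z_0=Z$ and
$$I(X;X+Z_0)>I(X;X+Z_{-1})=I(X;X+Z_1).$$
\end{theorem}

\subsection{Noise that is not memoryless}

Let $X\sim\N(0,1)$ and $B=(1,2)^\top$.
Let $(G_1,G_2)$ be centered Gaussian with inverse covariance matrix
$\left(\begin{smallmatrix}1&-1\\-1&2\end{smallmatrix}\right)$.
The flow $Z_t=(tG_1,G_2)$, $1\le t\le2$, is a geodesic, since $\mathrm{diag}(t,1)$ is positive definite and affine in $t$.
We have
$$I(X;BX+Z_t)=\frac12\log\Big(9-\frac4t+\frac1{t^2}\Big).$$
The argument of the logarithm has second derivative $(6-8t)/t^4<0$.
Thus mutual information is strictly concave here, although all the distributions are Gaussian.

\section{Discussion and future work}

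For log-concave signals, the convexity found in~\cite{WJ18} is one instance of a convexity property of the whole class of memoryless log-concave noises.
Several questions are left open.

The entropic B-theorem suggests that in Theorem~\ref{Thm:Main}, convexity of $I$ may only require the spacings to be log-concave in time.
Our argument adds quantile functions, and it does not reach such a statement.

Our result for random walks is limited to the line, where the proof uses the order of the real numbers.
We do not know whether Corollary~\ref{Cor:Walk} holds in $\R^n$, even for memoryless steps.

Finally, we have used the linearity of the channel to pass from an aligned decomposition of $(X,Z)$ to one of $(X,Y)$.
Theorem~\ref{Thm:BM} itself does not assume a linear channel.
It would be interesting to find aligned decompositions for Fokker--Planck flows with nonlinear drift.

\appendix

\subsection{Proof of Lemma~\ref{Lem:Quant}}

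A law on $\R$ is log-concave if and only if its quantile function is $C^1$ with $Q'=1/\varphi$ for a positive concave function $\varphi$ on $(0,1)$; see~\cite[Proposition~A.1]{Bob96}.
If $Q=\sum_ja_jQ^j$ with $a_j>0$, then
$$\frac1{Q'}=\Big(\sum_j\frac{a_j}{\varphi_j}\Big)^{-1}.$$
The map $x\mapsto(\sum_ja_j/x_j)^{-1}$ is concave and coordinatewise increasing on the positive orthant.
Hence $1/Q'$ is positive and concave.
\hfill$\square$

\subsection{Proof of Lemma~\ref{Lem:Align}}

For (a), take $\psi_j(u)=c_j\Psi(u/c_j)$ and use the convexity of $\Psi$.

For (c), add the potentials of the two independent families.
Under an invertible linear map $L$, compose all potentials with $L^{-1}$, and add $\log|\det L|$ to $\Psi$ and to $\psi_1$.

For (b), take $\Psi$ finite and convex on $D$ and $+\infty$ elsewhere, and let $\Psi'$ be its right derivative.
The $T_j$ are nondecreasing and sum to the identity, so each is $1$-Lipschitz.
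Fix $u_*\in D$ and define
$$\chi_j(u)=\frac{\Psi(u_*)}k+\int_{u_*}^u\Psi'(r)\,T_j'(r)\,dr,\qquad u\in D.$$
Then $\sum_j\chi_j=\Psi$ on $D$.
On each compact subinterval of $D$, the increments of $\chi_j$ are bounded by a constant times those of $T_j$.
Therefore $\chi_j=\psi_j\circ T_j$ for a Borel function $\psi_j$ on the interval $T_j(D)$.
Set $\psi_j=+\infty$ outside this interval.
Equality in~\eqref{Eq:Align} then holds at $(T_1(U),\dots,T_k(U))$.

To prove the inequality, let $v_1,\dots,v_k\in D$ have minimum $a$ and maximum $b$.
For $a\le r\le b$, put
$$w(r)=\sum_jT_j(\min\{r,v_j\}).$$
This function is Lipschitz and nondecreasing, with $w(a)=a$ and $w(r)\le r$.
Since $\Psi'$ is nondecreasing,
\begin{align*}
\Psi\Big(\sum_jT_j(v_j)\Big)
&=\Psi(a)+\int_a^b\Psi'(w(r))\,w'(r)\,dr\\
&\le\Psi(a)+\sum_j\int_a^{v_j}\Psi'(r)\,T_j'(r)\,dr\\
&=\sum_j\psi_j(T_j(v_j)).
\end{align*}
At all other arguments, the right-hand side of~\eqref{Eq:Align} is infinite.
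\hfill$\square$

\subsection{Proof of Theorem~\ref{Thm:BM}}

Fix $\theta_1,\dots,\theta_k>0$ with sum one.
We use the Pr\'ekopa--Leindler inequality~\cite{Gar02}: if nonnegative Borel functions on $\R^n$ satisfy $F(\sum_j\theta_jw_j)\ge\prod_jF_j(w_j)^{\theta_j}$ for all $w_j$, and each $\int F_j>0$, then $\int F\ge\prod_j(\int F_j)^{\theta_j}$.

Let $\Psi$ and $\psi_j$ be the potentials of the aligned sum.
For every $y\in\R^m$, define
$$\rho(y)=\int e^{-\Psi(x,y)}\,dx,\qquad r_j(y)=\int e^{-\psi_j(x,y)/\theta_j}\,dx.$$
Then $\rho$ is a density of $Y$, so $0<\rho(Y)<\infty$ almost surely.
By the equality in~\eqref{Eq:Align}, each $\psi_j(X^j,Y^j)$ is almost surely finite.
Since $(X^j,Y^j)$ has a density, Fubini's theorem gives $r_j(Y^j)>0$ almost surely.

Fix $y_1,\dots,y_k$ with $r_j(y_j)>0$.
By~\eqref{Eq:Align}, the functions
$$F(x)=e^{-\Psi(x,\sum_jy_j)},\qquad F_j(w)=e^{-\psi_j(\theta_jw,\,y_j)/\theta_j}$$
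satisfy the hypothesis of the Pr\'ekopa--Leindler inequality.
Hence
\begin{align}\label{Eq:PL}
\rho\Big(\sum_jy_j\Big)\ge\prod_j\big(\theta_j^{-n}\,r_j(y_j)\big)^{\theta_j}.
\end{align}
In particular, $r_j(Y^j)<\infty$ almost surely.
Thus
$$q_j(x\,|\,y)=\frac{e^{-\psi_j(x,y)/\theta_j}}{r_j(y)}$$
is a probability density in $x$ for almost every value $y$ of $Y^j$.

Let $p(x\,|\,y)=e^{-\Psi(x,y)}/\rho(y)$ be the conditional density of $X$ given $Y$.
We evaluate~\eqref{Eq:PL} at $y_j=Y^j$ and use the equality in~\eqref{Eq:Align}.
This gives, almost surely,
\begin{align}\label{Eq:Point}
p(X\,|\,Y)\le\prod_j\big(\theta_j^n\,q_j(X^j\,|\,Y^j)\big)^{\theta_j}.
\end{align}

Let $p_j$ be the true conditional density of $X^j$ given $Y^j$.
By regularity, $\log p(X\,|\,Y)$ and $\log p_j(X^j\,|\,Y^j)$ are integrable.
The bound $\log(q_j/p_j)\le q_j/p_j-1$ shows that $\log q_j(X^j\,|\,Y^j)$ has an integrable positive part, and that
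$$\E[\log q_j(X^j\,|\,Y^j)]\le-H(X^j\,|\,Y^j).$$
Write $R_j=R(X^j\,|\,Y^j)$.
Taking logarithms and expectations in~\eqref{Eq:Point}, we obtain
$$\log R(X\,|\,Y)\ge\sum_j\theta_j\log\frac{R_j}{\theta_j}.$$
The choice $\theta_j=R_j/\sum_lR_l$ completes the proof.
\hfill$\square$

\subsection{Proof of Lemma~\ref{Lem:Comp}}

Fix $0<\varepsilon<1$, and let $c_j=(1-\varepsilon)\lambda_j$ for $1\le j\le k$.
Let $F_i$ be the distribution function of $Z_i$.
On the interior of the support of $Z_i$, define
$$T_{ij}=c_j\,Q_i^j\circ F_i,\qquad T_{i0}(z)=z-\sum_{j=1}^kT_{ij}(z).$$
We can rewrite the last function as
$$T_{i0}(z)=\varepsilon z+(1-\varepsilon)\Big(Q_i-\sum_j\lambda_jQ_i^j\Big)(F_i(z)).$$
So all these functions are nondecreasing, and the difference quotients of $T_{i0}$ lie in $[\varepsilon,1]$.

For $0\le j\le k$, let $\widetilde Z^j$ have coordinates $T_{ij}(Z_i)$.
By Lemma~\ref{Lem:Align}(b) and~(c), the sum $Z=\sum_{j=0}^k\widetilde Z^j$ is aligned.
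For $j\ge1$, the vector $\widetilde Z^j$ has the law of $c_jZ^j$.
The vector $\widetilde Z^0$ is regular, by the bounds on the difference quotients of $T_{i0}$.

We decompose the signal in the same way if $X\succeq\sum_j\lambda_jX^j$.
In the other case we set $\widetilde X^0=\varepsilon X$ and $\widetilde X^j=c_jX$, and use Lemma~\ref{Lem:Align}(a).
Either way, $X=\sum_{j=0}^k\widetilde X^j$ is aligned, its summands are regular functions of $X$, and $\widetilde X^j$ has the law of $c_jX^j$ for $j\ge1$.

Now apply Lemma~\ref{Lem:Align}(c) with the invertible map $(x,z)\mapsto(x,Bx+z)$.
It shows that
$$(X,BX+Z)=\sum_{j=0}^k(\widetilde X^j,B\widetilde X^j+\widetilde Z^j)$$
is aligned.
Each $\widetilde X^j$ is independent of $\widetilde Z^j$, so the regularity assumptions of Theorem~\ref{Thm:BM} hold.
We apply that theorem and discard the positive term $j=0$ to get
$$R(X\,|\,BX+Z)\ge\sum_{j=1}^kc_j\,R(X^j\,|\,BX^j+Z^j).$$
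Finally, let $\varepsilon\to0$.
\hfill$\square$

\subsection{Proof of Theorem~\ref{Thm:Main} and Corollary~\ref{Cor:Prior}}

Let $t=(1-\lambda)a+\lambda b$ with $0<\lambda<1$.
Concavity of the spacings says exactly that $Z_t\succeq(1-\lambda)Z_a+\lambda Z_b$.
The first case of Lemma~\ref{Lem:Comp} shows that $R(X\,|\,BX+Z_t)$ is concave in $t$.
By~\eqref{Eq:RI}, so is $e^{-I(X;BX+Z_t)/n}$.
The negative logarithm of a positive concave function is convex, which gives the convexity of mutual information.
The statement about geodesics follows from Example~\ref{Ex:Geo} and Lemma~\ref{Lem:Quant}.

Corollary~\ref{Cor:Prior} follows in the same way from the second case of Lemma~\ref{Lem:Comp}.
\hfill$\square$

\subsection{Proof of Theorem~\ref{Thm:Worst}}

We use the following result~\cite[Theorem~2.2 and Remark~2.3]{DSS11}.
If $V$ is real, integrable, and nonconstant, then $\E[\log g(V)]$ has a finite maximum over upper semicontinuous log-concave densities $g$.
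If $\hat V$ has the maximizing density $\hat g$, then
\begin{align}\label{Eq:CX}
\E[c(\hat V)]\le\E[c(V)]\quad\text{for every convex }c.
\end{align}
The densities proportional to $\hat g^s$, $s>0$, are also log-concave.
So $s\,\E[\log\hat g(V)]-\log\int\hat g^s$ has derivative zero at $s=1$, that is,
\begin{align}\label{Eq:Cross}
\E[\log\hat g(V)]=-H(\hat V).
\end{align}

We first make the noise log-concave.
Let $\hat Z$ have independent coordinates $\hat Z_i$.
Let $\hat g$ now denote its joint density, and let $\hat\rho$ be the density of $X+\hat Z$.
The function $\hat\rho$ is bounded, continuous, and log-concave.
We claim that
\begin{align}\label{Eq:Hull}
I(X;X+\hat Z)\le I(X;X+Z).
\end{align}

We may assume that the right-hand side is finite.
Then the law of $(X,X+Z)$ is absolutely continuous with respect to the product of its marginals.
Under this product, the event $\{\hat\rho(y)=0,\ \hat g(y-x)>0\}$ is null, and the function $\hat g(y-x)/\hat\rho(y)$, set to zero where $\hat\rho(y)=0$, has mean at most one.
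The Donsker--Varadhan inequality and~\eqref{Eq:Cross} therefore give
$$I(X;X+Z)\ge-H(\hat Z)+\E[-\log\hat\rho(X+Z)].$$
The function $-\log\hat\rho$ is convex, lower semicontinuous, and bounded below, so it is an increasing limit of Lipschitz convex functions.
Applying~\eqref{Eq:CX} one coordinate at a time, we find
$$\E[-\log\hat\rho(X+Z)]\ge\E[-\log\hat\rho(X+\hat Z)]=H(X+\hat Z).$$
This proves~\eqref{Eq:Hull}.

Next we make the coordinates identically distributed.
Let $\hat Z^1,\dots,\hat Z^n$ be the cyclic shifts of $\hat Z$.
By the symmetry of $X$, they all give the same mutual information.
Let $\hat Q_i$ be the quantile function of $\hat Z_i$, and let $\bar Z$ have i.i.d.\ coordinates with quantile function $\frac1n\sum_i\hat Q_i$.
Then $\bar Z$ is log-concave by Lemma~\ref{Lem:Quant}, and $\bar Z\succeq\frac1n\sum_j\hat Z^j$.
Lemma~\ref{Lem:Comp} and~\eqref{Eq:RI} give $I(X;X+\bar Z)\le I(X;X+\hat Z)$.

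Finally, Jensen's inequality and~\eqref{Eq:CX} give
$$n\,\E[c(\bar Z_1)]\le\sum_i\int_0^1c(\hat Q_i(u))\,du\le\sum_i\E[c(Z_i)]$$
for every convex $c$.
\hfill$\square$

\subsection{Proof of Theorem~\ref{Thm:Third}}

Adding an independent $\N(0,\varepsilon)$ variable to $S$ preserves the hypotheses.
Each $H_E$ converges as $\varepsilon\to0$: adding the Gaussian does not decrease entropy, and entropy is upper semicontinuous under weak convergence with converging second moments.
So we may assume that $S$ has a Gaussian summand.
Then the density $g_E$ of $S+\sum_{i\in E}A_i$ is positive and bounded, and Jensen's inequality gives $|\log g_E(x)|\le C(1+x^2)$.

Let $\mu_i$ be the law of $A_i$, and let $Y=S+A_1+A_2+A_3$.
Given $Y=y$, the variables $(A_i)_{i\in E}$ have density
$$p_E=\frac{g_{E^c}(y-\sum_{i\in E}a_i)}{g_{123}(y)}$$
with respect to $\bigotimes_{i\in E}\mu_i$, where $E^c=\{1,2,3\}\setminus E$.
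Define
$$\Delta(y)=\int p_{123}\log\frac{p_{123}\,p_1\,p_2\,p_3}{p_{12}\,p_{13}\,p_{23}}\;d\mu_1\,d\mu_2\,d\mu_3.$$
Substituting the formulas for $p_E$ shows that $\E[\Delta(Y)]$ is the left-hand side of the theorem minus its right-hand side.
We fix $y$ and prove that $\Delta(y)\ge0$.

The function $p_{13}p_{23}/p_3$ is a probability density.
Its marginal in the first two variables is
$$q(a_1,a_2)=\int\frac{p_{13}(a_1,a_3)\,p_{23}(a_2,a_3)}{p_3(a_3)}\,d\mu_3(a_3).$$
Restricting $a_3$ to a bounded set of positive measure shows that $\log q\ge-C_y(1+a_1^2+a_2^2)$.
Since also $\int q\,d\mu_1d\mu_2=1$, the function $\log q$ is integrable under $\mu_1\otimes\mu_2$.
As $p_{12}$ and $p_1p_2$ are bounded, all the integrals below are finite.

The data processing inequality for relative entropy gives
$$\int p_{123}\log\frac{p_{123}\,p_3}{p_{13}\,p_{23}}\ge\int p_{12}\log\frac{p_{12}}q,$$
and therefore
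\begin{align}\label{Eq:DPI}
\Delta(y)\ge\int p_1p_2\log(p_1p_2)-\int p_{12}\log q.
\end{align}

For a function $K$ of two variables, write
$$[K](a,a';b,b')=K(a,b)K(a',b')-K(a,b')K(a',b).$$
Since $g_1,g_2,g_3$ are log-concave, each of $[p_{12}]$, $[p_{13}]$, $[p_{23}]$ is nonpositive when $(a'-a)(b'-b)\ge0$, and nonnegative otherwise.
Expanding the products gives the composition formula~\cite{Kar68}
\begin{multline*}
[q](a,a';b,b')=\\
\frac12\iint\frac{[p_{13}](a,a';c,c')\,[p_{23}](b,b';c,c')}{p_3(c)\,p_3(c')}\,d\mu_3(c)\,d\mu_3(c')
\end{multline*}
for almost every $(a,a',b,b')$.
Hence $[q]$ is nonnegative when $(a'-a)(b'-b)\ge0$, and nonpositive otherwise.
Thus $[q]$ and $[p_{12}]$ have opposite signs.

Integrating over $a,a'\sim\mu_1$ and $b,b'\sim\mu_2$, we conclude that
$$\int(p_{12}-p_1p_2)\log q=\frac14\int[p_{12}]\log\frac{q(a,b)\,q(a',b')}{q(a,b')\,q(a',b)}\le0.$$
Together with~\eqref{Eq:DPI}, this gives
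$$\Delta(y)\ge\int p_1p_2\log\frac{p_1p_2}q\ge0,$$
because the last integral is a relative entropy.
\hfill$\square$

\subsection{Proof of Corollary~\ref{Cor:Walk}}

Write $I(t)=I(X_0;X_t)=H(X_t)-H(L_t)$.
For $t\ge t_0$ and $h>0$, take
$$S=L_t,\quad A_1=L_{t+h}-L_t,\quad A_2=L_{t+2h}-L_{t+h},$$
and $A_3=X_0$.
Each of these is an independent summand of a log-concave variable, so it has finite variance.
Theorem~\ref{Thm:Third} gives
$$I(t+2h)+I(t)\ge2I(t+h).$$
In discrete time this is the claim.
In continuous time, $I$ is nonincreasing by the data processing inequality, and a monotone midpoint convex function is convex.
\hfill$\square$

\subsection{Proof of Theorem~\ref{Thm:Conv}}

Let $g=e^{-W}$ be the density of $Z$.
Since $W''<0$ on some interval, there is a smooth, compactly supported $\phi\ge0$ with $\int gW''\phi<0$.
For small $s\ge0$, the map
$$T_s(z)=z-s\int_{-\infty}^z\phi(r)\,dr$$
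is an increasing diffeomorphism.
The density of $T_s(Z)$ at $T_s(z)$ is $g(z)/(1-s\phi(z))$, so its Fisher information is
$$J(T_s(Z))=\int\frac{g}{(1-s\phi)^2}\Big(W'-\frac{s\phi'}{1-s\phi}\Big)^2dz.$$
The integrand depends on $s$ only on a compact set.
Differentiating and integrating by parts,
$$\frac d{ds}\Big|_{s=0}J(T_s(Z))=2\int g\,(W'^2\phi-W'\phi')=2\int gW''\phi.$$
This is negative, so we can fix $s>0$ with $J(T_s(Z))<J(Z)$.

Let $X\sim\N(0,\varepsilon)$.
For an independent variable $V$ with finite variance and finite Fisher information, the integral form of De Bruijn's identity~\cite{Bar86} gives
$$I(X;X+V)=H(X+V)-H(V)=\frac\varepsilon2J(V)+o(\varepsilon).$$
Hence $I(X;X+T_s(Z))<I(X;X+Z)$ for small $\varepsilon$.

Now set $Z_t=T_{st^2}(Z)$ for $|t|\le1$.
Each spacing of this flow has the form $\alpha-\beta t^2$ with $\beta\ge0$, so it is concave.
Since $Z_0=Z$ and $Z_{\pm1}=T_s(Z)$, the theorem follows.
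\hfill$\square$

\end{document}
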